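\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Nash}{\textnormal{\textsc{Nash}}}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\ramp}{ramp}

\begin{document}
\title{Routing Games with Nonseparable Utilities: Approximation Thresholds via Delay Pumps}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a nonatomic routing game with heterogeneous valuations, an agent chooses a destination and a route. Her utility $U(x,y)$ increases strictly with her valuation $x$ for the destination and decreases strictly with the latency $y$. When $U(x,y)=x-y$, equilibria solve a convex program. We ask how well equilibria can be approximated for other utilities, on uncapacitated networks with piecewise-linear latencies, explicitly given valuation distributions, and at most $m$ destinations per commodity. We define an index $\eps_m(U)$ through cycles of trades between destination and delay. For every fixed $U$ that is uniformly continuous and unbounded below in the latency, computing an $\eps$-Nash equilibrium takes polynomial time if $\eps>\eps_m(U)$ and is PPAD-hard if $\eps<\eps_m(U)$. The algorithm solves a separable game with adjusted valuations. Assuming only continuity of $U$, we further show that either $U$ is ordinally separable or some constant accuracy is PPAD-hard with two destinations. By the recent PCP theorem for PPAD, the two-destination hardness persists when a small constant fraction of the population is exempt from the equilibrium condition.
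\end{abstract}

\section{Introduction}

\subsection{Equilibria with Nonseparable Utilities}

Su, Mehr, and Sastry \cite{SMS} model travelers who value several destinations differently and who share congested resources on the way. An agent with valuation $x$ for her destination and latency $y$ on her route receives utility $U(x,y)$. They prove that every Nash equilibrium is described by finitely many flows and thresholds. For the separable utility $x-y$, they also show that equilibrium flows maximize a concave function. They leave the computation of equilibria for general $U$ open.

A modeler who faces a nonseparable utility has a simple recourse: convert each valuation into an equivalent travel time, and solve the resulting separable game. This introduces an error whenever the rate of conversion depends on the length of the trip. One might expect a method that works with $U$ itself to do better. We show that, for a broad class of utilities, no polynomial-time method has a better worst-case guarantee than the best such conversion, unless all of PPAD can be solved in polynomial time.

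\subsection{Theoretical Contributions}

Our central notion is a \emph{delay pump}. It is a cycle of trades, each of which exchanges one destination and delay for another. Every trade improves utility by more than $\eps$, yet the cycle returns to the original destination and saves no time in total. The \emph{pump index} $\eps_m(U)$ is the supremum of the margins $\eps$ that can be achieved with at most $m$ trades.

Our main result (Theorem~\ref{thm:main}) concerns uncapacitated networks with piecewise-linear latencies and at most $m$ destinations per commodity. If $U$ is uniformly continuous and unbounded below in the latency, then $\eps_m(U)$ is exactly the accuracy at which computing an $\eps$-Nash equilibrium passes from PPAD-hard to polynomial time. When there is no pump, a shortest-path argument supplies a conversion of valuations into time. When there is a pump, we turn it into a reduction.

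The reduction is the difficult direction. A pump of length two is a preference reversal. A delay on an edge shared by both routes decides which destination a commodity takes, while that decision leaves the load of the edge unchanged. A small commodity can therefore control a large one, which suffices to simulate a circuit. A longer pump gives much less control. Each setting of the delays excludes only one destination, so any two settings may admit the same response, and the commodity need not transmit even one bit. We overcome this by arranging copies of the circuit in a tree. Either the copy at a tree node is solved, or one more destination is almost unused in one of its subtrees. Since the agents must go somewhere, some copy is solved.

\subsection{Implications for Applications}

The index can be evaluated in closed form for natural utilities. For the regularized ratio utility proposed in \cite{SMS} for market sharing, the best polynomial-time guarantee on general networks is obtained by ignoring the valuations altogether. For travelers who weigh the first part of a trip less than the rest, the threshold can increase strictly with the number of destinations. Long pumps are therefore needed for the exact answer.

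The paper establishes three results.
\begin{enumerate}
\item For uniformly continuous utilities that are unbounded below in the latency, $\eps_m(U)$ is the approximation threshold for every $m\geq2$. Hardness holds on acyclic networks.
\item Every continuous, strictly monotone utility is either ordinally separable or PPAD-hard at some constant accuracy with two destinations.
\item Given the PCP theorem for PPAD \cite{PCP}, both two-destination hardness results survive the exemption of a small constant fraction of the agents.
\end{enumerate}

Section~\ref{sec:related} discusses earlier work, Section~\ref{sec:model} sets up the problem, and Section~\ref{sec:app} computes the index in two examples. Section~\ref{sec:main} proves the threshold theorem. Section~\ref{sec:ext} proves the other two results, and Section~\ref{sec:conc} lists what remains open.

\emph{Notation:} We write $[n]=\{1,\dots,n\}$ and $\R_+=[0,\infty)$. Elements of $[n]^k$ are called words. The prefix of length $h$ of a word $\alpha$ is $\alpha|h$, and $\alpha i$ is $\alpha$ followed by the letter $i$.

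\section{Related Work}
\label{sec:related}

\subsection{Nonatomic Congestion Games}

The convex program behind our algorithm goes back to Beckmann et al.\ \cite{BMW}. Versions with heterogeneous additive valuations appear in \cite{Sandholm,SMS}. Gabriel and Bernstein \cite{GB} study existence, uniqueness, and convergent methods for nonadditive path costs. Larsson et al.\ \cite{LLPR} show that an optimization formulation is retained when money is converted nonlinearly into time. Dupont et al.\ \cite{DPS} study the loss of a potential when agents contribute unequally to congestion.

The closest hardness result is that of Klimm and Warode \cite{KW}, who prove that multiclass Wardrop equilibrium is PPAD-complete when the classes have different affine costs on the same edge. In our setting, all agents face the same latencies and use one utility function, which is prescribed in advance. The reduction must work with that function and lose nothing in accuracy. Anagnostides et al.\ \cite{APY} prove CLS-completeness for network congestion games with finitely many players.

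\subsection{Revealed Preference and Time Preference}

Lemma~\ref{lem:dual} is an approximate form of the cycle arguments of Afriat \cite{Afriat} and Rochet \cite{Rochet}. Our terminology is borrowed from the money pump index of Echenique et al.\ \cite{ELS}. The representation in Theorem~\ref{thm:dich} is a variant of the theorem of Fishburn and Rubinstein \cite{FR} on stationary time preferences. Our contribution is the computational meaning of these conditions.

\subsection{Inapproximability in PPAD}

The class PPAD was introduced in \cite{Papa}. We reduce from the Pure-Circuit problem of Deligkas et al.\ \cite{Pure}. Tight thresholds are known for several individual problems, including two-action polymatrix games \cite{Pure}, generalized circuits \cite{KM}, and pacing equilibria \cite{Liu}. Separating scales so that a gadget does not disturb its inputs is a familiar device; see, e.g., \cite{Liu}. Gao et al.\ \cite{GRRS} use a different recursion to prove hardness of a relaxed Sperner problem. Only Theorem~\ref{thm:robust} relies on the recent preprints \cite{PCP,DFHM26}.

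\section{Model}
\label{sec:model}

\subsection{Routing Games with Heterogeneous Valuations}

We use the model of \cite{SMS} on networks, without capacities and with a common utility function.

\subsubsection{Network and Commodities}
Each edge $e\in E$ of a directed network has a continuous, nondecreasing latency function $\ell_e:\R_+\to\R_+$. Each commodity $i$ has a source and a finite set $D_i$ of destinations. Its simple paths to destination $j$ form a nonempty set $\mathcal P_{i,j}$. Its population is a finite measure $\mu_i$ on $[0,\bar V]^{D_i}$, whose total mass $r_i$ is the \emph{rate}. The bound $\bar V$ is a fixed positive rational.

\subsubsection{Action Profiles}
An action profile measurably distributes the agents of each type $(i,v)$ over the paths of commodity $i$. Agents of one type may split, as in the general-measure version of \cite{SMS}. A profile induces path flows $f_P$, loads $f_e=\sum_{P\ni e}f_P$, and path latencies $\ell_P(f)=\sum_{e\in P}\ell_e(f_e)$.

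\subsubsection{Utility Functions}
Throughout, $U:[0,\bar V]\times\R_+\to\R$ is continuous, strictly increasing in the valuation, and strictly decreasing in the latency. We call $U$ \emph{coercive} if $U(x,y)\to-\infty$ as $y\to\infty$ for every $x$.

\subsection{Approximate Nash Equilibria}

The \emph{regret} of an agent $(i,v)$ who uses $P\in\mathcal P_{i,j}$ is
\[
\max_{j'\in D_i,\;P'\in\mathcal P_{i,j'}}U(v_{j'},\ell_{P'}(f))-U(v_j,\ell_P(f)).
\]

\begin{definition}
Given $\eps\geq0$, an agent is \emph{exceptional} if her regret exceeds $\eps$. An action profile is an \emph{$(\eps,\gamma)$-equilibrium} if the exceptional agents have mass at most $\gamma\sum_ir_i$. An \emph{$\eps$-Nash equilibrium} is an $(\eps,0)$-equilibrium.
\end{definition}

Multiplicative approximation of a positive utility is the same as additive approximation of its logarithm.

\subsection{Delay Pumps}

\begin{definition}
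For $\eps\geq0$, an \emph{$\eps$-pump of length $q$} consists of valuations $x_1,\dots,x_q$ and latencies $y_j,y'_j\geq0$ such that, with $x_{q+1}=x_1$,
\begin{gather}
U(x_{j+1},y'_j)>U(x_j,y_j)+\eps,\qquad \forall j\in[q],\label{eq:pump1}\\
\textstyle\sum_jy'_j\geq\sum_jy_j.\label{eq:pump2}
\end{gather}
For $m\in\{2,3,\dots,\infty\}$, the \emph{pump index} $\eps_m(U)$ is the supremum of all $\eps$ that admit an $\eps$-pump of finite length at most $m$. It is zero if there is no such $\eps$.
\end{definition}

Every pump has length at least two. Since \eqref{eq:pump1} is strict, an $\eps$-pump of length at most $m$ exists if and only if $\eps<\eps_m(U)$.

Pumps are the only obstruction to converting valuations into time with error $\eps$.

\begin{lemma}
\label{lem:dual}
Let $U$ be coercive, let $X\subset[0,\bar V]$ be finite and nonempty, and let $\eps\geq0$. The following are equivalent.
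\begin{enumerate}
\item No $\eps$-pump of length at most $|X|$ has all its valuations in $X$.
\item There is $\varphi:X\to\R$ such that, for all $x,x'\in X$ and $y,y'\geq0$,
\begin{equation}
\label{eq:conv}
\begin{aligned}
&\varphi(x)-y\geq\varphi(x')-y'\\
&\qquad\Longrightarrow\quad U(x,y)\geq U(x',y')-\eps.
\end{aligned}
\end{equation}
\end{enumerate}
In that case, no $\eps$-pump of any length has all its valuations in $X$.
\end{lemma}

\begin{proof}
If \eqref{eq:conv} holds, then \eqref{eq:pump1} gives $\varphi(x_j)-y_j<\varphi(x_{j+1})-y'_j$. Summing over $j$ contradicts \eqref{eq:pump2}.

Conversely, assume 1). Give the arc $(x,x')$ the length
\[
c(x,x'):=\inf\{y-y'\mid U(x',y')>U(x,y)+\eps\}.
\]
Coercivity gives $c(x,x')<\infty$, and monotonicity gives $c(x,x)\geq0$. A simple cycle of negative length, possibly $-\infty$, would yield a pump by choosing a nearly optimal pair on each arc. Hence all lengths are finite and there is no negative cycle. Let $\varphi(x)$ be the shortest-path distance from $x$ to a fixed element of $X$, so that $\varphi(x)-\varphi(x')\leq c(x,x')$.

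If $U(x',y')>U(x,y)+\eps$, the same inequality holds after a small increase of $y'$. Thus $c(x,x')<y-y'$, and so $\varphi(x)-y<\varphi(x')-y'$. This proves \eqref{eq:conv}.
\end{proof}

\subsection{Problem Formulation}

For fixed $U$, $m$, and $\eps>0$, the problem $\Nash(U,m,\eps)$ is defined as follows. The input is a routing game with $|D_i|\leq m$ for every $i$. Each latency is piecewise linear with rational data. Each $\mu_i$ is a finite sum, with rational weights, of point masses at rational points and uniform distributions on rational boxes. For $m=\infty$, only point masses are allowed. The output is a list of rational path flows induced by an $\eps$-Nash equilibrium.

Since $U$, $m$, and $\eps$ are not part of the input, algorithms and reductions may use finitely many constants that depend on them.

\section{Applications}
\label{sec:app}

Both utilities in this section are Lipschitz and coercive. By Theorem~\ref{thm:main}, the indices computed here are their approximation thresholds.

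\subsection{Ratio Utilities}

\begin{example}
The utility $(x+a)/(y+b)$, with $a,b>0$, is the regularized market-sharing utility of \cite{SMS}. It also describes hyperbolic discounting of delay. To measure relative error, let $U$ be its logarithm. With $\rho:=1+\bar V/a$, we claim that
\[
\eps_m(U)=\log\rho\qquad\text{for every }m\geq2.
\]
The function $\varphi=0$ satisfies \eqref{eq:conv} with $\eps=\log\rho$, which gives the upper bound. For $\eps<\log\rho$, choose $1<\sigma<\rho e^{-\eps}$ and set $x_1=0$, $x_2=\bar V$. Take $y'_2=0$, and take $y_2$ large enough for \eqref{eq:pump1} with $j=2$. Setting $y'_1+b=\sigma(y_1+b)$ gives \eqref{eq:pump1} with $j=1$, and \eqref{eq:pump2} holds for large $y_1$.

Thus, sending every agent to her nearest destination in equilibrium achieves the factor $\rho$, and every smaller factor is PPAD-hard on general networks.
\end{example}

\subsection{Tolerance for Short Delays}

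\begin{example}
Let $U(x,y)=x-y+\omega(y)$, where $\omega(y)=\min\{y/2,g\}$ and $g>0$. The first $2g$ units of delay count at half weight. If $\bar V\geq2(m-1)g$, then
\[
\eps_m(U)=(1-1/m)\,g.
\]
For a pump of length $q\leq m$, summing \eqref{eq:pump1} gives $q\eps<\sum_j[\omega(y'_j)-\omega(y_j)]$. Each term is at most $g$. Some $j$ has $x_{j+1}\leq x_j$, which forces $y'_j<y_j$ and makes that term nonpositive. Hence $\eps<(1-1/q)g$.

For the lower bound, let $x_j=2g(j-1)$ and $T=2g+g/m$. Take $(y_j,y'_j)=(0,T)$ for $j<m$ and $(y_m,y'_m)=(2g+(m-1)T,\,2g)$. Then \eqref{eq:pump2} holds with equality, and every trade gains exactly $(1-1/m)g$.
\end{example}

\section{Characterization of the Approximation Threshold}
\label{sec:main}

\begin{theorem}
\label{thm:main}
Let $U$ be coercive and let $m\in\{2,3,\dots,\infty\}$.
\begin{enumerate}
\item If $U$ is uniformly continuous and $\eps>\eps_m(U)$, then $\Nash(U,m,\eps)$ can be solved in polynomial time.
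\item If $0<\eps<\eps_m(U)$, then $\Nash(U,m,\eps)$ is PPAD-hard. This holds for acyclic networks in which every latency has at most three linear pieces and every $\mu_i$ is a point mass. For finite $m$, it also holds when every $\mu_i$ is uniform on a full-dimensional box.
\end{enumerate}
\end{theorem}

\subsection{Computation above the Threshold}

\begin{proof}[Proof of Theorem~\ref{thm:main}, part 1]
Write $\eps_m=\eps_m(U)$ and $\theta=(\eps-\eps_m)/2$. Choose a rational $\Delta>0$ such that $U$ changes by at most $\theta$ when each argument changes by at most $\Delta$. Let $\hat v$ be obtained from $v$ by rounding each coordinate down to a multiple of $\Delta$.

For every set $X$ of at most $m$ grid points, Lemma~\ref{lem:dual} gives a function $\varphi_X$ that satisfies \eqref{eq:conv} with error $\eps_m$. Fix a rational function $\hat\varphi_X$ within $\Delta/2$ of $\varphi_X$. These values form a finite table that does not depend on the input.

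Split each commodity into classes according to $\hat v$. There are polynomially many classes of positive mass, and their masses can be computed exactly. Give a class the surrogate valuation $\hat\varphi_X(\hat v_j)$ for destination $j$, where $X$ is the set of coordinates of $\hat v$. Over all ways of routing the classes, maximize the total surrogate valuation minus
\[
\sum_{e\in E}\int_0^{f_e}\ell_e(t)\,dt.
\]

To solve this problem, use an edge flow and a vector of delivered masses for each class. Write $f_e$ as a sum of variables, one for each linear piece of $\ell_e$ and bounded by the length of that piece. Since $\ell_e$ is nondecreasing, filling the pieces in order is optimal. We obtain a convex quadratic program with rational data, which can be solved exactly in polynomial time \cite{KTK}. Decompose the solution into paths and cycles, and delete the cycles. This does not decrease the objective.

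Suppose that a class uses a path $P$ to $j$, and let $P'$ be any of its paths to $j'$. First-order optimality gives $\hat\varphi_X(\hat v_j)-\ell_P\geq\hat\varphi_X(\hat v_{j'})-\ell_{P'}$, and hence
\[
\varphi_X(\hat v_j)-\ell_P\geq\varphi_X(\hat v_{j'})-(\ell_{P'}+\Delta).
\]
By \eqref{eq:conv}, $U(\hat v_j,\ell_P)\geq U(\hat v_{j'},\ell_{P'}+\Delta)-\eps_m$. Every type $v$ in the class therefore satisfies
\[
U(v_j,\ell_P)\geq U(v_{j'},\ell_{P'})-\eps_m-2\theta.
\]
Splitting each type in the proportions of its class gives an $\eps$-Nash equilibrium.
\end{proof}

\subsection{Hardness below the Threshold}

\subsubsection{Pure-Circuit}
An instance has nodes $[n]$ and a set of gates, each on three distinct nodes. Every node is the output of exactly one gate. A solution assigns a value in $\{0,1,\bot\}$ to every node, subject to the following rules.
\begin{itemize}
\item A NOR gate has two inputs and one output. The output is $1$ if both inputs are $0$, and it is $0$ if some input is $1$.
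\item A PURIFY gate has one input and two outputs. At least one output is in $\{0,1\}$. If the input is in $\{0,1\}$, both outputs equal it.
\end{itemize}
Finding a solution is PPAD-complete \cite[Theorem 2.1]{Pure}.

\subsubsection{Parameters}
In this subsection, $m$ denotes the length of a given $\eps$-pump. We first normalize the pump. By continuity, we can make the valuations rational and increase each $y'_j$ slightly to a rational number. We then increase the $y_j$ to rationals for which \eqref{eq:pump2} is an equality. This preserves \eqref{eq:pump1}.

There are now rational offsets $d_j$ with $d_{j+1}-d_j=y'_j-y_j$ around the cycle. Relabel the indices so that $d_1\leq\dots\leq d_m$, and let $\pi(k)\neq k$ be the successor of $k$. For some rational $\eta\in(0,1]$ and all $k\in[m]$,
\begin{equation}
\label{eq:norm}
\begin{gathered}
y'_k-y_k=d_{\pi(k)}-d_k,\\
U(x_{\pi(k)},y'_k+\eta)>U(x_k,y_k)+\eps.
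\end{gathered}
\end{equation}

Let $L_0$ be a positive integer that bounds $d_m-d_1$ and all $y_k$. We also need a rational valuation $x_0$ and integers $L_0<L_1<\dots<L_4$ such that
\begin{equation}
\label{eq:ladder}
U(x_0,L_p+2)>U(x_0,L_{p+1})+\eps,\qquad p=0,1,2,3.
\end{equation}
These exist when $U$ is coercive. Part 2 of Theorem~\ref{thm:main} therefore follows from the next proposition, which does not itself assume coercivity.

\begin{proposition}
\label{prop:hard}
If $\eps>0$ and parameters satisfying \eqref{eq:norm} and \eqref{eq:ladder} exist, then $\Nash(U,m,\eps)$ is PPAD-hard under the restrictions in part 2 of Theorem~\ref{thm:main}.
\end{proposition}

Put $H:=L_4$ and $\kappa_0:=0$. For $1\leq k<m$, define
\begin{equation}
\label{eq:kappa}
\eta_k:=\frac{\eta}{1+\kappa_{k-1}},\qquad \kappa_k:=\kappa_{k-1}+\frac{H}{\eta_k}.
\end{equation}
Fix an integer $K>\kappa_{m-1}$. All these numbers are constants.

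The masses in the construction depend on one more integer $R$, but the underlying graph does not. Let $Q$ be an upper bound on the number of commodities that have a path through any one ramp edge, as defined below. The total number of commodities is such a bound. Set
\[
R:=8\max\{m,Q\},\qquad \delta_k:=R^{-5(m-k)}\quad(0\leq k\leq m).
\]

\subsubsection{Construction}
Fix a Pure-Circuit instance on $[n]$. A \emph{link} is an edge of latency zero. A \emph{ramp edge} has a latency $\ramp(t_0,t_1;h)$, which is zero up to load $t_0$, linear on $[t_0,t_1]$, and equal to its \emph{height} $h$ beyond $t_1$. Ramp edges are pairwise vertex-disjoint. Every commodity has its own source and destination vertices.

A \emph{rail} is a directed path with its own start and end vertices that runs through a list of ramp edges, joined by links. At a given flow, a rail is \emph{low} if its latency is at most $1$ and \emph{high} if its latency is at least $H$. The network has three kinds of commodities.

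\emph{Probes.} Call the words $\lambda\in[n]^{m-1}$ \emph{leaves}. Each leaf has $K$ probes. A probe has rate $1$ and $m$ destinations, with valuations $(x_1,\dots,x_m)$. From its source starts a path of its own, the \emph{spine}, which visits
\[
c_1,\dots,c_m,\;u_1,\;g_2,\;u_2,\;\dots,\;g_m,\;u_m
\]
in this order, with links in between. The $u_k$ are vertices, and the $c_k$ and $g_h$ are ramp edges called \emph{control edges}. Each control edge $e$ has a level, a height, and a set of modes $\Gamma(e)$:
\[
\begin{array}{c|c|c|c}
e&\text{level}&\text{height}&\Gamma(e)\\\hline
c_k&1&\min\{y_k,y'_k\}&\{k\}\\
g_h&h&d_h-d_{h-1}&\{k\geq h\mid\pi(k)<h\}
\end{array}
\]
A control edge of level $h$ rises between the loads $1+w_h/4$ and $1+w_h/2$, where $w_h:=\delta_h/R^4$.

A link joins $u_m$ to destination $m$. For $k<m$, a link leads from $u_k$ to the probe's $k$th \emph{sensor}, an edge with latency $\ramp(\delta_k/4,\delta_k/2;\eta_k)$. Another link leads from the head of this sensor to destination $k$. For each $\alpha\in[n]^k$ with $1\leq k<m$, the rail $S_\alpha$ runs through the $k$th sensors of all probes \emph{below} $\alpha$, that is, at leaves with prefix $\alpha$.

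\emph{Relays.} A \emph{switch} $W$ is specified by a weight $w$ and a possibly empty list of input rails. It consists of $2H$ relays, each with rate $w$ and one destination of valuation $x_0$. Each relay has two output edges $e^0$ and $e^1$ with latency $\ramp(w/4,w/2;1)$, together with
\begin{itemize}
\item a link from its source to the start of each input rail;
\item an edge of constant latency $L_2$ from the end of each input rail to the tail of $e^0$;
\item a \emph{bypass} of constant latency $L_3$ from its source to the tail of $e^1$;
\item links from the heads of $e^0$ and $e^1$ to its destination.
\end{itemize}
For $b\in\{0,1\}$, the output rail $W^b$ runs through the edges $e^b$ of all $2H$ relays. An \emph{inverted} switch is a switch in which the names of the two output rails are exchanged.

There are three layers of switches.
\begin{enumerate}
\item For $\alpha\in[n]^k$ with $1\leq k<m$, the switch $Z_\alpha$ has weight $\delta_k/R$ and input $S_\alpha$.
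\item For $\alpha\in[n]^{k-1}$ with $1\leq k<m$, and for $i\in[n]$, the switch $A_{\alpha i}$ has weight $\delta_k/R^2$. If $i$ is the output of a NOR gate with inputs $i',i''$, its inputs are $Z^0_{\alpha i'}$ and $Z^0_{\alpha i''}$. If $i$ is the first output of a PURIFY gate with input $i'$, its input is $Z^1_{\alpha i'}$. If $i$ is the second output, it is inverted and has input $Z^0_{\alpha i'}$.
\item For each leaf $\lambda$ and $1\leq h\leq k\leq m$, the switch $M_{\lambda,h,k}$ has weight $\delta_h/R^3$. Its inputs are $A^1_{\lambda|j}$ for $h\leq j<k$ and, if $k<m$, also $A^0_{\lambda|k}$.
\end{enumerate}

\emph{Actuators.} Each control edge $e$ of each probe has its own actuator. Let $h$ be the level of $e$ and $\lambda$ the leaf of the probe. The actuator has rate $w_h$ and one destination of valuation $x_0$. Its input rails are $M^0_{\lambda,h,k}$ for $k\in\Gamma(e)$. Links lead from its source to the tail of $e$, from the head of $e$ to the start of each input rail, and from the end of each input rail to its destination. A bypass of constant latency $L_1$ joins its source to its destination.

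Since $m$ is fixed, the instance can be written down in polynomial time. Order its parts as follows: sources, spines, $S$-rails, $Z$-rails, $A$-rails, $M$-rails, destinations. Every edge either advances along one spine or rail or leads to a later part. The network is therefore acyclic.

\begin{lemma}
\label{lem:paths}
The paths of the commodities are as follows.
\begin{enumerate}
\item A probe has exactly one path to destination $k$. It follows the spine to $u_k$ and, if $k<m$, crosses the probe's $k$th sensor.
\item A path of a relay either uses the bypass and then its own edge $e^1$, or it consists of a whole input rail, an edge of latency $L_2$, and a segment of an output rail ending with its own edge $e^0$.
\item A path of the actuator of $e$ is the bypass, or contains an edge of constant latency $L_2$, or consists of $e$ and a whole input rail.
\end{enumerate}
Links are omitted from these descriptions.
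\end{lemma}

\begin{proof}
A path that leaves a rail before its end arrives at a destination of the commodity that owns the preceding ramp edge. No path visits two rails of the same layer or two spines.

A probe can enter an $S$-rail only at its own sensor, and each such rail contains at most one of its sensors. This gives 1). The output rails of a switch lie in the layer immediately after its input rails, and the destination of a relay is reached only from its own output edges. This gives 2).

Finally, consider an actuator path that avoids the bypass and all edges of latency $L_2$. It must pass directly from the spine to one of the actuator's input rails. Distinct control edges of a probe have disjoint lists of input rails, so the path leaves the spine at the head of $e$.
\end{proof}

\subsubsection{Switches}
Fix an action profile. Call a ramp edge \emph{sound} if the commodities with a path through it contain exceptional agents of total mass at most $\delta_0$. For the rest of this section, we assume that all ramp edges are sound. This is automatic in an $\eps$-Nash equilibrium, and the weaker assumption will be used in Section~\ref{sec:robust}.

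By \eqref{eq:ladder}, an actuator agent whose path has latency at least $L_2$ is exceptional. Lemma~\ref{lem:paths} thus determines the nonexceptional users of every ramp edge. A control edge is used only by its probe and its actuator. A sensor or output edge is used only by its own probe or switch, and by commodities that have its rail as an input. We call the latter \emph{readers}.

Each reader of a switch of weight $w$ has rate at most $w/R$, and $\delta_0\leq w/R$. On an output edge of that switch, the readers and the exceptional agents therefore have total mass at most
\begin{equation}
\label{eq:foreign}
Qw/R+\delta_0\leq w/4.
\end{equation}
The same bound, with $w=\delta_k$, holds on a $k$th sensor. By themselves, these agents create no latency.

\begin{lemma}
\label{lem:switch}
At least one output rail of every switch is high. For a switch $W$ that is not inverted, $W^1$ is low if some input rail is low, and $W^0$ is low if all input rails are high.
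\end{lemma}

\begin{proof}
Each relay sends mass at least $w/2$ through one of its own output edges, which then has latency $1$. The two output rails thus have total latency at least $2H$.

If an input rail is low, each relay has a path of latency at most $L_2+2$. By \eqref{eq:ladder}, every agent on a bypass is exceptional, so $W^1$ has latency zero by \eqref{eq:foreign}. If all input rails are high, every path that avoids the bypass has latency at least $L_4$, whereas the bypass path has latency at most $L_3+1$. The same reasoning shows that $W^0$ has latency zero.
\end{proof}

Define $\val(W)=0$ if $W^1$ is low, $\val(W)=1$ if $W^0$ is low, and $\val(W)=\bot$ otherwise. By Lemma~\ref{lem:switch}, this is well defined, and $\val(W)=b\in\{0,1\}$ implies that $W^b$ is high. A switch that is not inverted has value $1$ if all its inputs are high and value $0$ if some input is low. An inverted switch has the opposite values.

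\begin{lemma}
\label{lem:gate}
Fix a word $\alpha$ of length at most $m-2$, and put $z_i=\val(Z_{\alpha i})$ and $a_i=\val(A_{\alpha i})$. The assignment $z$ satisfies every gate whose outputs $i$ obey
\begin{equation}
\label{eq:copy}
a_i\in\{0,1\}\quad\Longrightarrow\quad z_i=a_i.
\end{equation}
\end{lemma}

\begin{proof}
Consider a NOR gate with output $i$. If both inputs have $z$-value $0$, both input rails of $A_{\alpha i}$ are high, so $a_i=1$. If some input has $z$-value $1$, one of these rails is low, so $a_i=0$.

Consider a PURIFY gate with input $i'$. If $Z^1_{\alpha i'}$ is high, the first output has $a$-value $1$. If $Z^0_{\alpha i'}$ is high, the second has $a$-value $0$. At least one of these cases occurs. If $z_{i'}=b\in\{0,1\}$, then $Z^b_{\alpha i'}$ is high and $Z^{1-b}_{\alpha i'}$ is low, so both outputs have $a$-value $b$.

In each case, \eqref{eq:copy} transfers the required values to $z$.
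\end{proof}

\subsubsection{Probes}
For a probe, let $p_k$ be the mass that it sends to destination $k$. The probe is \emph{$k$-clean} if $p_h<\delta_h$ for all $h<k$. A leaf $\lambda$ is \emph{in mode $k$} if $\val(A_{\lambda|h})=1$ for all $h<k$ and either $k=m$ or $\val(A_{\lambda|k})=0$.

The next lemma shows that mode $k$ excludes destination $k$. Cleanliness keeps the probe's load on the control edges of levels at most $k$ almost constant, so the actuators determine their latencies. The remaining control edges may behave arbitrarily.

\begin{lemma}
\label{lem:probe}
If $\lambda$ is in mode $k$ and a probe at $\lambda$ is $k$-clean, then every agent of that probe who travels to destination $k$ is exceptional.
\end{lemma}

\begin{proof}
Fix $h\leq k$. All inputs of $M_{\lambda,h,k}$ are high. For $h\leq k'<k$, the switch $M_{\lambda,h,k'}$ has the low input $A^0_{\lambda|k'}$. For $k'>k$, it has the low input $A^1_{\lambda|k}$. Hence $M^0_{\lambda,h,k'}$ is low for $k'=k$ and high for every other $k'\geq h$.

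Let $e$ be a control edge of level $h$. The probe places load $1-\sum_{j<h}p_j$ on $e$. This lies in $[1-w_h/8,1]$, because $m\delta_{h-1}=mw_h/R\leq w_h/8$. Also, $\delta_0\leq w_h/8$.

If $k\in\Gamma(e)$, the actuator has a path through $e$ of latency at most $L_0+1$. By \eqref{eq:ladder}, its agents on the bypass are exceptional. The load of $e$ is then at least $1-w_h/8+w_h-\delta_0\geq1+w_h/2$, so its latency equals its height. If $k\notin\Gamma(e)$, every actuator path other than the bypass has latency at least $L_2$. The load of $e$ is then at most $1+\delta_0$, so its latency is zero.

Let $\tau_j$ be the latency of the probe's path to destination $j$. Among $c_1,\dots,c_m$, only $c_k$ contributes to $\tau_j$, and a sensor contributes at most $\eta$.

Suppose that $\pi(k)<k$. Then $c_k$ has height $y'_k$. Among $g_2,\dots,g_k$, the edges with $\pi(k)<h\leq k$ are at full height and the others have latency zero. Therefore,
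\[
\tau_k\geq y'_k+d_k-d_{\pi(k)}=y_k,\qquad\tau_{\pi(k)}\leq y'_k+\eta.
\]
Suppose instead that $\pi(k)>k$. Then $c_k$ has height $y_k$, and $g_2,\dots,g_k$ have latency zero. Bounding each later $g_h$ by its height gives
\[
\tau_k\geq y_k,\qquad\tau_{\pi(k)}\leq y_k+d_{\pi(k)}-d_k+\eta=y'_k+\eta.
\]
In both cases, \eqref{eq:norm} shows that moving from destination $k$ to destination $\pi(k)$ gains more than $\eps$.
\end{proof}

\subsubsection{Recovering a Solution}

\begin{proof}[Proof of Proposition~\ref{prop:hard}]
Consider an $\eps$-Nash equilibrium. Call a word \emph{live} if each of its nonempty prefixes $\beta$ has $\val(A_\beta)=1$ and a rail $S_\beta$ that is not high. The empty word is live.

Let $\alpha\in[n]^{k-1}$ be live, and let $1\leq h<k$. A probe below $\alpha$ with $p_h\geq\delta_h$ contributes $\eta_h$ to the latency of $S_{\alpha|h}$. There are fewer than $H/\eta_h$ such probes. By \eqref{eq:kappa},
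\begin{equation}
\label{eq:count}
\text{at most $\kappa_{k-1}$ probes below $\alpha$ are not $k$-clean.}
\end{equation}

No leaf is live. Indeed, a live leaf is in mode $m$, and it has an $m$-clean probe because $K>\kappa_{m-1}$. Lemma~\ref{lem:probe} gives $p_m\leq\delta_0$ for that probe. Its total mass is then at most $m\delta_{m-1}<1$, a contradiction.

Choose a live word $\alpha$ of maximum length $k-1$, so that $k<m$. We verify \eqref{eq:copy} for every $i\in[n]$.

If $a_i=1$, then $S_{\alpha i}$ is high, since $\alpha i$ is not live. Hence $z_i=1$.

If $a_i=0$, every leaf with prefix $\alpha i$ is in mode $k$. By Lemma~\ref{lem:probe} and \eqref{eq:foreign}, the $k$th sensor of every $k$-clean probe below $\alpha i$ has latency zero. By \eqref{eq:count}, the latency of $S_{\alpha i}$ is at most $\kappa_{k-1}\eta_k\leq1$. Hence $z_i=0$.

By Lemma~\ref{lem:gate}, $z$ solves the Pure-Circuit instance. All switch values are determined by the flow, so $\alpha$ and $z$ can be found in polynomial time.

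The valuations entered the proof only through the finitely many strict inequalities in \eqref{eq:norm} and \eqref{eq:ladder}. These hold throughout small neighborhoods of $x_0,\dots,x_m$. Each point mass can therefore be replaced by a uniform measure of the same mass on a small box.
\end{proof}

\section{Extensions}
\label{sec:ext}

\subsection{General Utilities}

We now drop coercivity and uniform continuity. Call $U$ \emph{ordinally separable} if there is an increasing $\varphi:[0,\bar V]\to\R$ such that
\[
U(x,y)\geq U(x',y')\iff\varphi(x)-y\geq\varphi(x')-y'.
\]
The Nash equilibria are then exactly those of the separable game with valuations $\varphi(v_j)$. Exponential discounting, $U(x,y)=(1+x)e^{-y}$, is an example.

\begin{theorem}
\label{thm:dich}
Let $U$ be continuous and strictly monotone, as in Section~\ref{sec:model}. If $U$ is not ordinally separable, then $\Nash(U,2,\eps)$ is PPAD-hard for some $\eps>0$.
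\end{theorem}

\begin{proof}
Suppose that $U$ has a $0$-pump of length two. Normalize it, and take $x_0=0$ and $L_{p+1}=L_p+3$. Then \eqref{eq:norm} and \eqref{eq:ladder} hold for all small $\eps>0$, and Proposition~\ref{prop:hard} applies. It remains to show that $U$ is ordinally separable if it has no such pump.

First, strict preference is invariant under a common shift of the latencies. Otherwise, we would have $U(x',y')>U(x,y)$ and $U(x,y+s)\geq U(x',y'+s)$ for some real $s$ that keeps the latencies nonnegative. A small increase of $y'$ would make both inequalities strict and produce a $0$-pump. Since shifts are reversible, indifference is invariant as well.

By compactness, there is $\Delta>0$ such that $U(x',1)<U(x,0)\leq U(x',0)$ whenever $0\leq x'-x\leq\Delta$. For such a pair, $U(x',t)=U(x,0)$ for some $t\in[0,1]$, and hence $U(x',y+t)=U(x,y)$ for all $y\geq0$. Taking finitely many steps from $0$, we obtain for every $x$ a number $\varphi(x)\geq0$ with $U(x,\varphi(x))=U(0,0)$. By strict monotonicity, $\varphi$ is unique and increasing.

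Suppose that $\varphi(x)-y\geq\varphi(x')-y'$, and put $\hat y=y'+\varphi(x)-\varphi(x')\geq y$. Shifting the identity $U(x,\varphi(x))=U(x',\varphi(x'))$ gives $U(x,\hat y)=U(x',y')$. Thus $U(x,y)\geq U(x',y')$, with equality exactly when $\hat y=y$. This proves ordinal separability.
\end{proof}

\subsection{Exceptional Agents}
\label{sec:robust}

The reduction uses commodities of small rate, so one may ask whether hardness disappears when a small share of the population is ignored. With two destinations, it does not.

We use the following form of the PCP theorem for PPAD. There are constants $\zeta>0$ and $F$ such that it is PPAD-hard to satisfy all but a $\zeta$ fraction of the gates of a Pure-Circuit instance in which each node is an input to at most $F$ gates. By \cite[Theorem 2.2]{DFHM26}, this follows from the PCP-for-PPAD conjecture, which is proved in \cite{PCP}. The choice of Boolean gates affects only the constants: NOT is a PURIFY gate followed by a NOR gate, and AND, OR, and NAND are built from NOR and NOT.

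\begin{theorem}
\label{thm:robust}
Suppose that $U$ is coercive and $0<\eps<\eps_2(U)$, or that $U$ is not ordinally separable and $\eps>0$ is sufficiently small. Given the PCP theorem above, there is a constant $\gamma>0$ such that computing the flow of an $(\eps,\gamma)$-equilibrium is PPAD-hard with at most two destinations per commodity.
\end{theorem}

\begin{proof}
In both cases, \eqref{eq:norm} and \eqref{eq:ladder} can be satisfied with $m=2$. Apply the construction to an instance of fan-out at most $F$. The leaves are now the nodes $i\in[n]$. Assign to node $i$ its probes and their actuators, the switches $Z_i$, $A_i$, and $M_{i,h,k}$, and all their ramp edges. Each node receives a bounded number of commodities and ramp edges.

The only connections between different nodes join $A_i$ to its input rails. The paths of a commodity assigned to $i$ therefore meet only ramp edges assigned to $i$ or to nodes that share a gate with $i$. We may thus take $Q$ to be a constant, and then $R$ and $\delta_0$ are constants too.

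The total rate is $O(n)$, so an $(\eps,\gamma)$-equilibrium has exceptional mass $O(\gamma n)$. Each commodity has paths through a bounded number of ramp edges. Hence $O(\gamma n)$ ramp edges are unsound.

Take $\alpha$ to be the empty word. For $m=2$, the proof that leaf $i$ is not live and the proof of \eqref{eq:copy} for $i$ use only the soundness of the ramp edges assigned to $i$. Lemma~\ref{lem:gate} for one gate uses only the ramp edges assigned to its three nodes. Each node belongs to at most $F+1$ gates, so $z$ violates $O(\gamma n)$ gates. There are at least $n/2$ gates, and a small constant $\gamma$ brings the violated fraction below $\zeta$.
\end{proof}

By Markov's inequality, a profile with average regret at most $\eps\gamma$ is an $(\eps,\gamma)$-equilibrium. Under the hypotheses of Theorem~\ref{thm:robust}, reaching a sufficiently small constant average regret is therefore PPAD-hard as well.

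\section{Conclusion}
\label{sec:conc}

For coercive, uniformly continuous utilities, the pump index determines how accurately equilibria of routing games with heterogeneous valuations and piecewise-linear latencies can be computed. Above the index, a separable game with adjusted valuations provides an approximate equilibrium. Below it, a single cycle of trades yields PPAD-hardness.

We have not settled the boundary case $\eps=\eps_m(U)$, the exact additive threshold for bounded utilities, or whether hardness up to $\eps_m(U)$ tolerates a constant fraction of exceptional agents when $m\geq3$. The reduction uses many sources and steep latencies, so it does not cover parallel links or affine latencies. Determining the threshold as a joint function of the utility and the latency class is a natural next problem.

\end{document}
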